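# Restricted isometry and spatial coverage for a rolling-shutter camera with a speckle diffuser

Claude

*Autonomous unpublished manuscript*

## Abstract

Point-source transient events (PSTEs) can be filmed at the line rate of a rolling shutter by placing a diffuser in front of the sensor. The available guarantees for such cameras assume a point spread function (PSF) with independent mean-zero entries, a convolution that wraps around the sensor, and sources on a grid. A physical camera meets none of these assumptions. We prove a restricted isometry theorem for the standard model of fully developed speckle, whose PSF is nonnegative, correlated, spatially limited, and cropped by the sensor.

The hypothesis is a local count. If each region the size of the speckle halo contains at most $k$ sources, it suffices to read $k$ pixels in each such region, up to a polylogarithmic factor. The pixels may be any fixed set, including a single line, and the sources may be off the grid and arbitrarily close together. Nonnegative least squares then recovers every such frame exactly. With noise, it recovers the entire focused image of the scene, with an absolute stability constant. We also show that the count is necessary up to logarithmic factors. This explains the dead-line artifact of rolling-shutter systems and determines how many shutters are needed to remove it.

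## 1. Introduction

A PSTE is too brief for an ordinary frame rate and too small to be caught reliably by a few sensor lines. A diffuser addresses both difficulties. It spreads each source over many lines, so that a rolling shutter samples the source at its line rate [1, 2].

Qiu et al. [3] analyze such a system using the restricted isometry property (RIP) of random circulant matrices [4]. They point out that this theory does not describe their camera. An intensity PSF cannot have mean zero, and light leaving one edge of the sensor does not return at the other. The discrepancy matters: their reconstructions drop out when the shutter reads lines that the source does not illuminate, a failure the circulant model cannot exhibit. Their simulations suggest that a second shutter removes the artifact.

In this paper, we give a theory that includes these effects. We use one random diffuser, a deterministic readout, ordinary convolution on the plane, and sources at arbitrary positions. Nonnegativity turns out to be useful. The difference between a nonnegative scene and a $k$-source scene has a coherence operator with at most $k$ negative eigenvalues. We show that this makes the difference effectively sparse, however the sources cluster.

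Section 2 describes the imaging system and Section 3 the reconstruction algorithm. Section 4 states the main results and compares them with earlier work. Section 5 treats dead lines and the design of the readout. All proofs are in Appendix A.

## 2. Imaging System Overview

We measure length in units of the diffraction-limited spot. For $x\in\mathbb R^2$ and $N\ge1$, let

$$
\phi(x)=\pi^{-1/2}e^{-|x|^2/2},\qquad \gamma=\phi^2,\qquad h(x)=e^{-|x|^2/N^2}.
$$

A focused camera with a Gaussian aperture has amplitude response $\phi$ and PSF $\gamma$. We place a diffuser in this aperture. As is usual for fully developed speckle [5], we model its transmission as a stationary circular Gaussian field, here with power spectrum $h$. The PSF becomes

$$
\zeta=\big|\phi*(\sqrt h\,W)\big|^2, \tag{1}
$$

where $W=(W_1+iW_2)/\sqrt2$ and $W_1,W_2$ are independent real white noises. Thus $\zeta$ consists of grains of unit size inside a halo of radius about $N$. The diffuser is drawn once and is known from calibration.

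The field of view is a compact set $X\subset\mathbb R^2$ of diameter at most $D$. A *scene* is a finite nonnegative measure on $X$. A *readout* is a finite set $\Omega\subset\mathbb R^2$ of pixel positions at mutual distance at least 1. Its sensing operator is

$$
(A\mu)_p=\int_X\zeta(p-x)\,d\mu(x),\qquad p\in\Omega .
$$

Light that misses $\Omega$ is lost. At time $t$ the shutter selects a readout $\Omega_t$, with operator $A^{(t)}$, and records

$$
y^{(t)}=A^{(t)}\mu^{(t)}+z^{(t)},
$$

where $z^{(t)}$ is arbitrary noise. The schedule does not depend on the diffuser.

## 3. Algorithm Overview

We reconstruct each frame by nonnegative least squares:

$$
\hat\mu^{(t)}\in\operatorname*{arg\,min}_{\nu\ge0}\ \|A^{(t)}\nu-y^{(t)}\|_2 . \tag{2}
$$

This convex program has no regularization parameter and does not need the number of sources or the noise level. The use of nonnegativity in place of a regularizer is known from other settings [6, 7].

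For computation, one can restrict $\nu$ to an $\varepsilon$-net of $X$. Moving the true scene onto the net changes its measurements by at most $\varepsilon\mu^{(t)}(X)|\Omega_t|^{1/2}\operatorname{Lip}(\zeta)$. Theorem 2 applies to approximate solutions, and its constants do not deteriorate as the net is refined.

## 4. Theoretical Characterization

Both sparsity and sampling are counted at the scale of the halo.

- A set $S\subset X$ is *$k$-sparse* if every closed disc of radius $N$ contains at most $k$ of its points. A scene is $k$-sparse if it is supported on such a set.
- The near-sparsity of a scene is $\sigma_k(\mu)=\inf_S\mu(X\setminus S)$, the infimum being over $k$-sparse sets.
- A readout has *coverage $m$* if every $x\in X$ has at least $m$ pixels of $\Omega$ within distance $N$.

No separation between sources is assumed. A wide field may contain many more than $k$ sources in total. Throughout, $k\ge1$, and $C,C_0$ denote absolute constants.

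### 4.1 Speckle and the Restricted Isometry Property

For a signed measure $\omega$ on $X$, let $f=\gamma*\omega$ be its focused image, and define

$$
\mathcal E(\omega)^2=\sum_{p\in\Omega}(h*f)(p)^2+\kappa\int\sum_{p\in\Omega}h(p-x)^2f(x)^2\,dx,
\qquad \kappa=\frac{2\pi}{1+N^{-2}}. \tag{3}
$$

Appendix A.3 shows that $\mathcal E(\omega)^2=\mathbb E\|A\omega\|_2^2$. The first term comes from the smooth halo. The second is the energy of the focused image, weighted by the local number of pixels read. Our main theorem says that a single diffuser realizes this average uniformly.

**Theorem 1.** *Let $\Omega$ have coverage $m$, let $\delta,\eta\in(0,\frac12]$, and put $L=\log\big((D+N+|\Omega|)/\eta\big)$. Suppose that*

$$
m\ge C_0\,\delta^{-2}\,k\,L^6. \tag{4}
$$

*With probability at least $1-\eta$, all scenes $\mu,\nu$ satisfy*

$$
\Big|\,\|A(\nu-\mu)\|_2-\mathcal E(\nu-\mu)\Big|
\le\delta\Big(\mathcal E(\nu-\mu)+\sqrt{m/k}\;\sigma_k(\mu)\Big) \tag{5}
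$$

*and*

$$
\|\gamma*(\nu-\mu)\|_{L^2(\mathbb R^2)}\le C\,\frac{\mathcal E(\nu-\mu)}{\sqrt m}+\frac{\sigma_k(\mu)}{\sqrt k}. \tag{6}
$$

When $\mu$ is $k$-sparse, (5) is a $(1\pm\delta)$ isometry with no additive error. The competing scene $\nu$ need not be sparse. The estimate stays uniform as sources collide, even though both sides may then vanish to arbitrarily high order.

The theorem of Krahmer, Mendelson and Rauhut [4] also allows a fixed sampling set, but it concerns gridded signals and circular convolution with independent mean-zero entries. It is one ingredient of our proof. Guarantees for interferometric speckle imaging [8] use many independent illumination patterns and a gridded scene. Off-grid compressed sensing [9, 10] uses independent random samples and assumes separated sources.

The closest antecedent of our use of coherence operators is due to Chen, Chi and Goldsmith [11]. They recover $n\times n$ Toeplitz covariance matrices of rank $k$ from $O(k\log^{10}n)$ independent quadratic measurements. Optically, this corresponds to a one-dimensional scene and a new mask for every sample. Low-rank Hankel lifts give related results for one-dimensional spectra [12, 13]. In Theorem 1, every pixel sees the same diffuser, and the rank is controlled only locally. We know of no earlier guarantee with nearly linear sample count for the model (1), even for sources on a grid.

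### 4.2 Reconstruction Error Bounds

Nearly coincident sources cannot be resolved stably by a focused camera either. We therefore measure error in the focused image $\gamma*\mu$, which is what an ideal global-shutter camera with the same aperture would record.

**Theorem 2.** *Suppose the schedule uses at most $P$ distinct readouts, each with coverage $m$ and at most $M$ pixels. Let $\eta\in(0,\frac12]$ and*

$$
m\ge Ck\log^6\big(P(D+N+M)/\eta\big).
$$

*With probability at least $1-\eta$, the following holds for every movie, every noise sequence, every time $t$, and every scene $\nu$:*

$$
\|\gamma*(\nu-\mu^{(t)})\|_{L^2}\le C\,\frac{\sigma_k(\mu^{(t)})}{\sqrt k}
+C\,\frac{\|z^{(t)}\|_2+\|A^{(t)}\nu-y^{(t)}\|_2}{\sqrt m}. \tag{7}
$$

*In particular, (2) has a solution, and every solution satisfies*

$$
\|\gamma*(\hat\mu^{(t)}-\mu^{(t)})\|_{L^2}\le C\,\frac{\sigma_k(\mu^{(t)})}{\sqrt k}+C\,\frac{\|z^{(t)}\|_2}{\sqrt m}. \tag{8}
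$$

*If $\mu^{(t)}$ is $k$-sparse and $z^{(t)}=0$, then $\hat\mu^{(t)}=\mu^{(t)}$.*

Sources may appear, move and change brightness arbitrarily between samples. The length of the movie does not enter. For comparison, the bound for the differences algorithm in [3], on a block of length $T$, requires an RIP constant below $1/(4T)$ and has a noise term proportional to $T$.

Separation-free recovery of positive sources was studied in [14, 7, 15]. In the plane, Eftekhari, Bendory and Tang [7] use $(2k+1)^2$ samples of a separable PSF for exact recovery, and their stability constants depend on the scene and on a separation parameter. In (8), the sample count is nearly linear and the constants are absolute. Any resolution estimate that follows from an $L^2$ bound on the focused image therefore transfers to the rolling-shutter camera.

Light curves are controlled directly. By Cauchy–Schwarz, the error in the local flux $\int e^{-|x-x'|^2/2}d\mu^{(t)}(x')$ is at most $\sqrt{2\pi}$ times the right side of (8), for every $x$ and $t$.

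## 5. Practical Considerations

### 5.1 Dead Lines and the Necessity of Coverage

Pixels far from a source cannot compensate for a shortage of nearby pixels.

**Proposition 3.** *Let $S\subset X$ consist of $k$ points at mutual distance at least 4. Suppose fewer than $k$ pixels of $\Omega$ lie within distance $RN$ of $S$. With probability at least $1-\eta$, there are scenes $\mu,\nu$ supported on $S$ such that*

$$
\|\gamma*(\nu-\mu)\|_{L^2}=1,\qquad \|A(\nu-\mu)\|_2^2\le 8\pi k|\Omega|\,\eta^{-1}e^{-R^2}.
$$

A disc of radius $N$ contains such a set whenever $k\le N^2/16$. Suppose the disc lies in $X$, and take $R$ to be a large multiple of $\sqrt L$. Any decoder with noise amplification polynomial in $e^L$ then needs at least $k$ pixels within distance $O(N\sqrt L)$ of the disc. Condition (4) is thus sharp up to logarithmic factors in the count and the radius. The case $k=1$ describes the dropout observed in [3].

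### 5.2 The Number of Shutters

Take the sensor $\{0,\dots,H\}^2$ and the field $X=[0,H]^2$, with $8\le N\le H$. Suppose $q\ge4H/N$ evenly spaced shutters each read one line. Every point of $X$ is then within $N/2$ of a line being read, so the coverage is at least $N/2$ at every phase of the sweep. Theorem 2 allows on the order of $N/\log^6(H/\eta)$ sources per halo.

Conversely, suppose $q$ shutters each read a block of consecutive lines, and together read at most half of the lines. Some point of $X$ is then farther than $H/(4q+4)$ from every pixel read, and Proposition 3 applies with $k=1$ and $R=H/((4q+4)N)$.

Up to a square-root logarithmic factor, the required number of shutters is therefore the sensor height divided by the halo radius. For a halo comparable to the sensor, a bounded number suffices. This agrees with the double-shutter simulations of [3].

### 5.3 Slow Signals and Static Backgrounds

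A single shutter can accumulate coverage over time. Suppose disjoint readouts in a time window have a union with coverage $m$ and at most $Cm$ pixels in each disc of radius $N$. Let $\mu^{(t)}=\sum_j a_j(t)\delta_{x_j}$. We may apply Theorem 2 to the union and treat the variation as noise. Since (5) gives $\|A\delta_x\|_2\le C\sqrt m$, the additional error at time $t_0$ is at most

$$
C\sum_j\max_t|a_j(t)-a_j(t_0)|,
$$

with the maximum taken over the window. Slow pulses thus survive dead lines, and a faster sweep extends this protection to faster pulses.

An unknown static background can also be removed, however dense it is. Subtracting a sweep recorded before the event cancels it exactly, at the cost of adding that sweep's noise.

## 6. Conclusion

We have shown that one speckle diffuser and a deterministic readout form a restricted isometry under a local coverage condition that is necessary up to logarithms. The result accounts for nonnegativity, speckle correlation, the finite halo and sensor cropping. It needs neither a grid nor a separation condition.

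The model remains idealized. It assumes a Gaussian aperture and halo, fully developed shift-invariant speckle, and point sampling. We do not claim that the measured PSF of [3] follows this model, or that the exponent 6 is optimal. Noise is measured relative to the brightness of the speckle, so the photon cost of spreading the light remains.

## Appendix A. Theoretical Supplement

### A.1 Conventions and Cited Results

In A.1–A.4 we assume the hypotheses of Theorem 1 and write $n=e^L$. Pixel separation gives $m\le9N^2$, so (4) implies

$$
N^2\ge C_0kL^6/9. \tag{9}
$$

By increasing $C_0$, we may assume that $N$ and $n$ exceed any given absolute constant. A $k$-sparse set has at most $k(2D/N+1)^2\le n^2$ points.

We write $\|\cdot\|$, $\|\cdot\|_{\rm HS}$ and $\|\cdot\|_{\rm tr}$ for the operator, Hilbert–Schmidt and trace norms. A subscript $-$ denotes the negative part. Below, $g,g',G,G'$ are independent standard Gaussian vectors and $q\ge2$. We use five known results.

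**(R1) Pisier's inequality [16].** If $F$ is a polynomial map into a finite-dimensional space with a seminorm, then
$$\|F(G)-\mathbb EF(G)\|_{L^q}\le\tfrac\pi2\|DF(G)G'\|_{L^q}.$$

**(R2) Noncommutative Khintchine inequality [17].** If $Y$ is a sum of fixed matrices with independent standard Gaussian or random sign coefficients, then in Schatten norms
$$
(\mathbb E\|Y\|_{S_q}^q)^{1/q}\le C\sqrt q\,\max\big\{\|(\mathbb EY^*Y)^{1/2}\|_{S_q},\ \|(\mathbb EYY^*)^{1/2}\|_{S_q}\big\}.
$$

**(R3) Suprema of chaos processes** ([4, Theorem 3.1], combined with Dudley's bound). Let $\mathcal B$ be a set of matrices with $\|B\|\le1$ and $\|B\|_{\rm HS}\le R$. Let $\mathcal D=\int_0^1\sqrt{\log\mathcal N(\varepsilon)}\,d\varepsilon$, where $\mathcal N$ is its covering number in operator norm. Then
$$
\Big\|\sup_{B\in\mathcal B}\big|\|Bg\|_2^2-\|B\|_{\rm HS}^2\big|\Big\|_{L^q}\le C\big((\mathcal D+\sqrt q)(\mathcal D+R)+q\big).
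$$

**(R4) Hypercontractivity [18].** A Hilbert-space-valued Gaussian polynomial $Z$ of degree at most two satisfies $\|Z\|_{L^q}\le q\|Z\|_{L^2}$. The same holds for $L^2$ limits of such polynomials.

**(R5) Gaussian Gabor expansion** (Lyubarskii, Seip–Wallstén and Janssen; see [19]). There is a Schwartz function $\psi$ such that every $f\in L^2(\mathbb R^2)$ satisfies

$$
f(x)=\sum_{a,b\in\mathbb Z^2}c(a,b)\,e^{2ib\cdot x}\psi(x-a),\qquad
c(a,b)=\int f(x)\gamma(x-a)e^{-2ib\cdot x}dx, \tag{10}
$$

with convergence in $L^2$. This is the tensor product of two one-dimensional Gaussian frames whose lattice parameters have product $1/\pi<1$. We use the formula for $c(a,b)$ at all $a,b\in\mathbb R^2$.

### A.2 Effective Sparsity without Separation

Let $\phi_{a,b}(x)=e^{ib\cdot x}\phi(x-a)$ and $\phi_a=\phi_{a,0}$. The first lemma limits how far cancellation among sources can move energy in position or frequency. It uses an annihilating operator, in the spirit of Prony's method.

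**Lemma 4.** *Let $S$ be a $k$-sparse set with at most one point added. Suppose $r\ge N$ and $|x-a|^2+|b|^2\ge r^2$ for all $x\in S$. Then every $u\in\operatorname{span}\{\phi_x:x\in S\}$ satisfies*

$$
|\langle u,\phi_{a,b}\rangle|\le n^{-100}r^{-6}\|u\|_2 .
$$

*Proof.* Consider the Bargmann transform

$$
F(z)=\int e^{-ib\cdot y}u(y+a)\,\phi(y)\,e^{\sqrt2\,z\cdot y-z\cdot z/2}\,dy,\qquad z\in\mathbb C^2.
$$

We have $|F(0)|=|\langle u,\phi_{a,b}\rangle|$. The generating function of the Hermite basis gives $\sum_\alpha|\partial^\alpha F(0)|^2/\alpha!=\|u\|_2^2$. The tensor of $d$-th derivatives at $0$ therefore has Hilbert–Schmidt norm at most $\sqrt{d!}\,\|u\|_2$. This bounds every $d$-fold derivative along complex unit directions.

Order the points $x_j$ of $S$ so that $r_j=(|x_j-a|^2+|b|^2)^{1/2}$ is nondecreasing. A Gaussian integral shows that $F$ is a linear combination of the functions $e^{\lambda_j\cdot z}$, where $\lambda_j=(x_j-a-ib)/\sqrt2$. Let $\partial_j$ be the derivative along $\bar\lambda_j/|\lambda_j|$, and set $\ell=\lceil200L\rceil$. Then

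$$
\prod_j\big(1-|\lambda_j|^{-\ell}\partial_j^\ell\big)F=0 .
$$

Expand this identity at $z=0$. Every finite set $I$ of positive integers satisfies $(\ell|I|)!\le\prod_{j\in I}(\ell j)^\ell$. Hence

$$
|F(0)|\le\Big(\prod_j(1+\varepsilon_j)-1\Big)\|u\|_2,\qquad \varepsilon_j=(2\ell j/r_j^2)^{\ell/2}.
$$

A disc of radius $r_j\ge N$ is covered by at most $9r_j^2/N^2$ discs of radius $N$. Thus $j\le18kr_j^2/N^2$, and (9) gives $2\ell j/r_j^2\le e^{-2}$. Since also $j\le2n^2$,

$$
\sum_j\varepsilon_j\le2n^2e^{-(\ell-6)}(4\ell n^2/r^2)^3\le\tfrac12n^{-100}r^{-6}.
$$

The claim follows. ∎

Tile the plane by squares $Q$ of side $N$, and let $3Q$ be the concentric square of side $3N$. Let $X^+$ be the closed $N$-neighborhood of $X$. The family $\mathcal Q$ of squares meeting $X^+$ has at most $n^2$ members. Set

$$
w(Q,Q')=(1+\operatorname{dist}(Q,Q')/N)^{-3}.
$$

This symmetric matrix has bounded row sums, so it is bounded on $\ell^2$. Finally, put

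$$
r(a,b)=(\operatorname{dist}(a,X)^2+|b|^2)^{1/2},\qquad \Lambda=\{(a,b)\in\mathbb Z^4:r(a,b)<N\}.
$$

Then $|\Lambda|\le n^4$.

**Lemma 5.** *Let $\omega$ be a finite signed measure on $X$ and let $S$ be $k$-sparse. Put*

$$
f=\gamma*\omega,\qquad \tau=\omega_-(X\setminus S),\qquad s=\|f\|_2+\tau,\qquad
\chi_Q=\sum_{(a,b)\in\Lambda,\ a\in Q}|c(a,b)|.
$$

*Then:*

*(a) $\|f\|_1\le n^2s$, and $|c(a,b)|\le n^{-98}r(a,b)^{-6}s$ whenever $r(a,b)\ge N$.*

*(b) $\|f\|_2\le C\mathcal E(\omega)/\sqrt m+n^{-80}\tau$.*

*(c) $\|\chi\|_{\ell^2}\le C\big(\sqrt{k/m}\,\mathcal E(\omega)+\tau\big)$.*

The passage from a trace norm to summable coefficients in (c) is modeled on the theory of Hankel forms on Fock space [20].

*Proof.* Introduce the coherence operator $T=\int\phi_x\otimes\phi_x\,d\omega(x)$. Its kernel is

$$
T(y,y')=f\Big(\frac{y+y'}2\Big)e^{-|y-y'|^2/4}.
$$

Direct integration gives, for every measurable set $E$,

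$$
\|T\|_{\rm HS}^2=2\pi\|f\|_2^2,\qquad \operatorname{tr}(1_ET)=\int_Ef,\qquad
\langle T\phi_{a,-b},\phi_{a,b}\rangle=2\pi c(a,b). \tag{11}
$$

In particular, $\|f\|_1\le\|T\|_{\rm tr}$. The measure $\omega_0=\omega+\omega_-|_{X\setminus S}$ is nonnegative off $S$. Let $T_0$ be its coherence operator. Then $T_0-T$ is positive with trace $\tau$, so $\|T_0\|_{\rm tr}\le\Gamma:=\|T\|_{\rm tr}+\tau$.

We use the following consequence of the min–max principle. If $U,V$ are self-adjoint and trace class, and $U+V$ is nonnegative on a subspace of codimension $j$, then

$$
\operatorname{tr}U_-\le\sqrt j\,\|U\|_{\rm HS}+\|V\|_{\rm tr}. \tag{12}
$$

Indeed, Cauchy–Schwarz bounds the sum of the $j$ largest eigenvalues of $U_-$. The $(j+i)$-th is at most the $i$-th largest eigenvalue of $V_+$.

*Step 1: localization.* Let $\Pi$ project onto $\operatorname{span}\{\phi_x:x\in S\}$. Suppose $r=r(a,b)\ge N$, and put $\varepsilon=n^{-100}r^{-6}$. With $u_x=\Pi^\perp\phi_x$, we have

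$$
T=\int_{X\setminus S}u_x\otimes u_x\,d\omega_0(x)+\Pi T_0+\Pi^\perp T_0\Pi-(T_0-T).
$$

We estimate each contribution to $\langle T\phi_{a,-b},\phi_{a,b}\rangle$. Lemma 4 applies to $u_x$ with the set $S\cup\{x\}$. Because $\omega_0$ is nonnegative off $S$, the integral contributes at most

$$
\varepsilon^2\int_{X\setminus S}\|u_x\|_2^2\,d\omega_0=\varepsilon^2\operatorname{tr}(\Pi^\perp T_0\Pi^\perp)\le\varepsilon^2\Gamma .
$$

Lemma 4 also gives $\|\Pi\phi_{a,\pm b}\|_2\le\varepsilon$, so the next two terms contribute at most $2\varepsilon\Gamma$. The last contributes at most $\varepsilon^2\tau$. By (11),

$$
|c(a,b)|\le n^{-100}r^{-6}\Gamma. \tag{13}
$$

For $a\notin X^+$, Fourier inversion now gives

$$
|f(a)|\le\pi^{-1}\int|c(a,b)|\,db\le n^{-100}\operatorname{dist}(a,X)^{-4}\Gamma .
$$

Thus the $L^1$ and $L^2$ norms of $f$ outside $X^+$ are at most $n^{-90}\Gamma$. The area of $X^+$ and the cardinality of $S$ are at most $n^2$. Using (12), we obtain

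$$
\Gamma=\int f+2\operatorname{tr}T_-+\tau\le Cn\|f\|_2+3\tau+n^{-90}\Gamma .
$$

Hence $\Gamma\le n^2s$. This proves (a), and shows that

$$
\|f\|_{L^1(\mathbb R^2\setminus X^+)},\ \|f\|_{L^2(\mathbb R^2\setminus X^+)}\le n^{-88}s. \tag{14}
$$

Coverage gives $\sum_ph(p-x)^2\ge e^{-8}m$ on $X^+$. Together with (3) and (14), this proves (b).

*Step 2: local negative parts.* For $Q\in\mathcal Q$, let $T_Q=1_{3Q}T1_{3Q}$ and $\beta_Q=\operatorname{tr}(T_Q)_-$. Call a point of $S$ *far* if its distance from $3Q$ is at least $N$. At most $25k$ points of $S$ are not far.

Let $\Pi_Q$ project onto the span of the $\phi_x$ with $x$ far. For $u$ in this span and $a\in3Q$, Plancherel's theorem and Lemma 4 give

$$
\int|u(y)|^2\gamma(y-a)\,dy=(2\pi)^{-2}\int|\langle u,\phi_{a,b}\rangle|^2db\le n^{-200}\|u\|_2^2 .
$$

Integrate over $a\in3Q$, using $\int_{3Q}\gamma(y-a)\,da\ge1/5$ for $y\in3Q$. This yields $\|1_{3Q}\Pi_Q\|\le n^{-98}$.

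The operator $1_{3Q}\Pi_Q^\perp T_0\Pi_Q^\perp1_{3Q}$ is nonnegative on a subspace of codimension at most $25k$. Its distance from $T_Q$ in trace norm is at most $\tau_Q+2n^{-98}\Gamma$, where $\tau_Q=\operatorname{tr}(1_{3Q}(T_0-T))$ and $\sum_Q\tau_Q\le9\tau$. Convexity of $3Q$ gives $\|T_Q\|_{\rm HS}^2\le2\pi\int_{3Q}f^2$. Applying (12) and summing in $\ell^2(\mathcal Q)$, we get

$$
\|\beta\|_{\ell^2}\le C(\sqrt k\,\|f\|_2+\tau). \tag{15}
$$

By (11), we also have $\int_Qf_-\le\beta_Q$.

*Step 3: local positive parts.* Let $\alpha_Q=\int_{3Q}f_+$ for $Q\in\mathcal Q$. There are $m$ pixels within $2N$ of $Q$. For each such pixel $p$, we have $h(p-\cdot)\ge e^{-25}$ on $3Q$. Therefore

$$
e^{-25}\alpha_Q\le(h*f)(p)+(h*f_-)(p)
\le|(h*f)(p)|+C\sum_{Q'\in\mathcal Q}w(Q,Q')\beta_{Q'}+n^{-88}s .
$$

Square, average over these pixels, and sum over $Q$. Each pixel is used by a bounded number of squares, so

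$$
\|\alpha\|_{\ell^2}\le C\big(\mathcal E(\omega)/\sqrt m+\sqrt k\,\|f\|_2+\tau\big). \tag{16}
$$

*Step 4: coefficients.* The Gram matrix of $(\phi_{a,b})_{a,b\in\mathbb Z^2}$ has entries of modulus $e^{-(|a-a'|^2+|b-b'|^2)/4}$. Schur's test gives $\sum_{a,b}|\langle u,\phi_{a,b}\rangle|^2\le C\|u\|_2^2$. Expanding $T_Q$ in eigenvectors and using Cauchy–Schwarz,

$$
\sum_{a,b}|\langle T_Q\phi_{a,-b},\phi_{a,b}\rangle|\le C\|T_Q\|_{\rm tr}\le C(\alpha_Q+2\beta_Q).
$$

For $a\in Q$, the part of $\phi_{a,\pm b}$ outside $3Q$ has norm at most $e^{-N^2/2}\le n^{-100}$. Thus (11) gives $\chi_Q\le C(\alpha_Q+\beta_Q)+n^{-90}s$ for $Q\in\mathcal Q$, while $\chi_Q=0$ for all other squares. Combining (15), (16) and (b) proves (c). ∎

### A.3 Concentration for a Single Speckle Pattern

We first separate the halo from the fluctuations. Put $\theta(v)=e^{-(1+N^{-2})|v|^2/4}$, so that $\int\theta^2=\kappa$. For real $u\in L^2(\mathbb R^2)$, let $K[u]$ be the operator with kernel $u(\frac{y+y'}2)\theta(y-y')$. Then $\|K[u]\|_{\rm HS}^2=\kappa\|u\|_2^2$.

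Let $G_{1,i},G_{2,i}$ be the coordinates of $W_1,W_2$ in a real orthonormal basis $(e_i)$. Define

$$
\Xi(u)=\frac12\sum_{l=1}^2\sum_{i,j}\langle K[u]e_i,e_j\rangle\,(G_{l,i}G_{l,j}-\delta_{ij}). \tag{17}
$$

The series converges in $L^2$, with $\mathbb E\,\Xi(u)=0$ and $\mathbb E\,\Xi(u)^2=\kappa\|u\|_2^2$. If $B:L^2\to\mathbb R^d$ has rows $u_1,\dots,u_d$, we write $B\Xi=(\Xi(u_i))_{i\le d}$.

Completing the square gives $\sqrt h\phi_x\otimes\sqrt h\phi_x=K[h\,\gamma(x-\cdot)]$. Consequently, for each $\omega$ with $f=\gamma*\omega$, almost surely

$$
A\omega=(h*f)|_\Omega+B_f\Xi, \tag{18}
$$

where $B_f$ has rows $h\,f(p-\cdot)$ for $p\in\Omega$. Taking second moments shows that $\mathbb E\|A\omega\|_2^2=\mathcal E(\omega)^2$.

The coordinates of $\Xi$ are neither independent nor subgaussian. The next lemma reduces their quadratic forms to Gaussian ones.

**Lemma 6.** *Let $Z=Z(G)$ be a mean-zero polynomial random vector with Jacobian $J=J(G)$. For every bounded set $\mathcal B$ of matrices,*

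$$
\Big\|\sup_{B\in\mathcal B}\big|\|BZ\|_2^2-\mathbb E\|BZ\|_2^2\big|\Big\|_{L^q}
\le\frac{\pi^2}2\,\|J\|_{L^{2q}}^2\,\Big\|\sup_{B\in\mathcal B}\big|\|Bg\|_2^2-\|B\|_{\rm HS}^2\big|\Big\|_{L^{2q}},
$$

*where $J$ is measured in operator norm.*

*Proof.* For a fixed matrix $J$, the vector $\|J\|g$ is distributed as $JG'$ plus an independent centered Gaussian vector. By Jensen's inequality, replacing $JG'$ with $\|J\|g$ can only increase the $L^q$ norm of a seminorm.

Let $b(u,v)=\sup_B|\langle Bu,Bv\rangle|$, and define the seminorm $\rho(u)=\|b(u,g')\|_{L^q}$. Apply (R1) to $Z\otimes Z$, and make the replacement above conditionally on $G$. The left side of the claim is at most

$$
\pi\|b(Z,JG')\|_{L^q}\le\pi\|J\|_{L^{2q}}\|\rho(Z)\|_{L^{2q}} .
$$

A second application of (R1), now to $Z$, gives

$$
\|\rho(Z)\|_{L^{2q}}\le\frac\pi2\|J\|_{L^{2q}}\|\rho(g)\|_{L^{2q}}\le\frac\pi2\|J\|_{L^{2q}}\|b(g,g')\|_{L^{2q}} .
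$$

Finally, $\langle Bg,Bg'\rangle=\frac12(\|Bg_+\|_2^2-\|Bg_-\|_2^2)$, where $g_\pm=(g\pm g')/\sqrt2$ are standard Gaussian vectors. The triangle inequality finishes the proof. ∎

**Lemma 7.** *Let $B_j:L^2\to\mathbb R^d$ be at most $n^5$ fixed operators with $\|B_j\|\le1$ and $d\le n$. With probability at least $1-n^{-3}$, every real combination $B=\sum_jc_jB_j$ satisfies*

$$
\big|\,\|B\Xi\|_2-\sqrt\kappa\,\|B\|_{\rm HS}\big|\le CL^3\|c\|_1 .
$$

*Proof.* The rows of the $B_j$ span a space $\mathcal H$ of dimension at most $n^6$. Choose an orthonormal basis $(u_i)$ of $\mathcal H$, and identify $\Xi$ with the vector $(\Xi(u_i))_i$. Take $q=\lceil5L\rceil$.

We first bound the Jacobian. Truncate (17) to finitely many $e_i$, and let $K_i$ be the corresponding compression of $K[u_i]$. The adjoint Jacobian consists of two blocks, each distributed as the Gaussian matrix $Y$ with columns $K_iG$. The Hilbert–Schmidt identity for $K[u]$ gives $\mathbb EY^*Y\preceq\kappa I$. For the other variance, write

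$$
(K[u]v)(y)=4\int u(z)\,\theta(2y-2z)\,v(2z-y)\,dz .
$$

Bessel's inequality in $u$, followed by integration in $y$, gives

$$
\sum_i\|K[u_i]v\|_2^2\le4\iint\theta(y-y')^2v(y')^2\,dy'dy=4\kappa\|v\|_2^2 .
$$

Hence $\mathbb EYY^*=\sum_iK_i^2\preceq4\kappa I$. Both variance matrices have trace at most $\kappa n^6$. By (R2),

$$
\|J\|_{L^{2q}}\le C\sqrt L, \tag{19}
$$

uniformly in the truncation.

Next we cover the set $\{\sum c_jB_j:\|c\|_1\le1\}$ by Maurey's sampling argument. Each member is the expectation of a random element of $\{0,\pm B_j\}$. By symmetrization and (R2), an average of $v$ independent copies has expected operator-norm error at most $C\sqrt{L/v}$. Counting these averages, and also using the volume bound, gives

$$
\log\mathcal N(\varepsilon)\le\min\{CL^2\varepsilon^{-2},\ n^5\log(3/\varepsilon)\},\qquad 0<\varepsilon\le1 .
$$

Splitting the entropy integral at $n^{-5}$ yields $\mathcal D\le CL^2$.

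For $R\ge L^3$, let $\mathcal B_R$ be the subset on which $\|B\|_{\rm HS}\le R$. Lemma 6, (19) and (R3) give

$$
\Big\|\sup_{B\in\mathcal B_R}\big|\|B\Xi\|_2^2-\kappa\|B\|_{\rm HS}^2\big|\Big\|_{L^q}\le CL^3R .
$$

Here we have removed the truncation, since the truncated vectors converge in every $L^p$ by (R4).

Apply Markov's inequality at $R=L^3,2L^3,4L^3,\dots$, with failure probability $e^{-q}\le n^{-5}$ each time. Since $\|B\|_{\rm HS}\le\sqrt n$, at most $n$ values are needed. With the stated probability, whenever $\|c\|_1\le1$,

$$
\big|\|B\Xi\|_2^2-\kappa\|B\|_{\rm HS}^2\big|\le CL^3(\|B\|_{\rm HS}+L^3).
$$

If $\|B\|_{\rm HS}\ge L^3$, divide by $\|B\Xi\|_2+\sqrt\kappa\|B\|_{\rm HS}$. Otherwise, take square roots. Homogeneity in $c$ completes the proof. ∎

### A.4 Proof of Theorem 1

Taking real parts in (10), write $f=\sum_\lambda c_\lambda\psi_\lambda$ with real coefficients and real atoms. Each lattice point $(a,b)$ contributes two indices, with

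$$
|c_\lambda|\le|c(a,b)|,\qquad |\psi_\lambda|\le|\psi(\cdot-a)|.
$$

We keep the notation $\Lambda$ and $r(\lambda)$ for these indices.

A superscript $Q$ denotes restriction to the pixels in $Q$. At most $n$ squares contain pixels. Pixel separation gives $\sum_p|\psi(p-z)|\le C$ for every $z$. By Cauchy–Schwarz,

$$
\|(B^Q_{\psi_\lambda})^*v\|_2^2\le C\sum_{p\in\Omega\cap Q}v_p^2\,(h^2*|\psi|)(p-a).
$$

Since $\psi$ is a Schwartz function, it follows that

$$
\|B^Q_{\psi_\lambda}\|\le Cw_Q(\lambda),\qquad w_Q(\lambda)=(1+\operatorname{dist}(a,Q)/N)^{-3}. \tag{20}
$$

Let $P_Q$ be the orthogonal projection of $\mathbb R^{\Omega\cap Q}$ onto the restrictions of polynomials of degree at most $20L$. Its rank is at most $CL^2$. Put

$$
f_0=\sum_{\lambda\in\Lambda}c_\lambda\psi_\lambda,\qquad \Delta_Q=\sum_{\lambda\in\Lambda}w_Q(\lambda)|c_\lambda|.
$$

*The good event.* With probability at least $1-1/n\ge1-\eta$, the following hold for all $Q$ and all coefficients:

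$$
\big|\,\|B^Q_{f_0}\Xi\|_2-\sqrt\kappa\,\|B^Q_{f_0}\|_{\rm HS}\big|\le CL^3\Delta_Q, \tag{21}
$$

$$
\|P_QB^Q_{f_0}\Xi\|_2\le CL^2\Delta_Q, \tag{22}
$$

$$
\sum_{\lambda\notin\Lambda}r(\lambda)^{-6}\|B_{\psi_\lambda}\Xi\|_2\le n^8. \tag{23}
$$

For (21), apply Lemma 7 to the operators in (20), divided by $Cw_Q(\lambda)$, and take a union bound over $Q$.

For (22), the rank bound and (20) show that $P_QB^Q_{\psi_\lambda}\Xi$ has $L^2$ norm at most $CLw_Q(\lambda)$. Apply (R4) with $q=10L$, take a union bound over at most $n^6$ pairs $(Q,\lambda)$, and use the triangle inequality.

For (23), we have $\sum_{\lambda\notin\Lambda}r(\lambda)^{-6}\le Cn^2$ and $\|B_{\psi_\lambda}\|_{\rm HS}\le C\sqrt n$. The left side therefore has expectation at most $n^3$, and Markov's inequality applies.

On this event, outside a null set, the expansion

$$
A\omega=(h*f)|_\Omega+\sum_\lambda c_\lambda B_{\psi_\lambda}\Xi \tag{24}
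$$

holds for all $\omega$ simultaneously. Indeed, (18) gives it for $\omega=\delta_x$ with $x$ in a countable dense subset of $X$. For point masses, $|c(a,b)|=(2\pi)^{-1}e^{-(|x-a|^2+|b|^2)/2}$, so (23) makes the series uniformly convergent in $x$. The identity extends to all $x$ by continuity, and then to all $\omega$ by integration.

*The estimate on one square.* Fix scenes $\mu,\nu$ and a $k$-sparse set $S$. Apply Lemma 5 to $\omega=\nu-\mu$, noting that $\tau\le\mu(X\setminus S)$. By Lemma 5(a) and (23), the terms of (24) outside $\Lambda$ have total norm at most $n^{-80}s$. Likewise, $\|B_f-B_{f_0}\|_{\rm HS}\le n^{-80}s$.

The function $h*f$ is entire. On the complex polydisc of radius $N$ about the center of $Q$, it is bounded by $e^2\|f\|_1$. By Cauchy's estimates, its Taylor polynomial of degree $\lfloor20L\rfloor$ approximates it on $Q$ within

$$
e^2\|f\|_1\sum_{j>20L}(j+1)2^{-j}\le n^{-8}s .
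$$

Thus $v_Q=(h*f)|_{\Omega\cap Q}$ satisfies $\|(I-P_Q)v_Q\|_2\le n^{-7}s$. Together with (22), this gives

$$
\big\|A^Q\omega-P_Qv_Q-(I-P_Q)B^Q_{f_0}\Xi\big\|_2\le C(L^2\Delta_Q+n^{-7}s).
$$

The two vectors subtracted on the left are orthogonal. By (21) and (22), their norms are within $C(L^3\Delta_Q+n^{-7}s)$ of $\|v_Q\|_2$ and $\sqrt\kappa\|B^Q_f\|_{\rm HS}$, respectively. Setting $\mathcal E_Q^2=\|v_Q\|_2^2+\kappa\|B^Q_f\|_{\rm HS}^2$, we conclude that

$$
\big|\,\|A^Q\omega\|_2-\mathcal E_Q\big|\le C(L^3\Delta_Q+n^{-7}s).
$$

*Summing over squares.* We have $\sum_Q\mathcal E_Q^2=\mathcal E(\omega)^2$ and $\Delta_Q\le2\sum_{Q'}w(Q,Q')\chi_{Q'}$. The triangle inequality in $\ell^2$ and Lemma 5(b, c) give

$$
\big|\,\|A\omega\|_2-\mathcal E(\omega)\big|\le CL^3\|\chi\|_{\ell^2}+n^{-6}s
\le CL^3\Big(\sqrt{k/m}\;\mathcal E(\omega)+\tau\Big).
$$

By (4), $CL^3\le\delta\sqrt{m/k}$ once $C_0$ is large enough. The good event does not depend on $S$, so taking the infimum over $S$ proves (5). Lemma 5(b) gives (6) in the same way. ∎

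### A.5 Proofs of Theorem 2 and Proposition 3

*Proof of Theorem 2.* Apply Theorem 1 to each readout with $\delta=\frac12$ and failure probability $\eta/P$. Then (5) gives

$$
\mathcal E(\nu-\mu^{(t)})\le2\|A^{(t)}(\nu-\mu^{(t)})\|_2+\sqrt{m/k}\;\sigma_k(\mu^{(t)}).
$$

Substituting into (6) proves (7).

By (5), the vectors $A^{(t)}\delta_x$ are nonzero. They form a compact subset of the nonnegative orthant, so they generate a closed convex cone. Hence (2) has a solution. Its residual is at most $\|z^{(t)}\|_2$, which proves (8). Finally, $\gamma$ has a nowhere-vanishing Fourier transform, so $\gamma*\omega=0$ implies $\omega=0$. ∎

*Proof of Proposition 3.* Since there are fewer than $k$ nearby pixels, some nonzero $\omega=\sum_{x\in S}a_x\delta_x$ has zero measurement at all of them. Normalize it so that $\|\gamma*\omega\|_2=1$.

The Gram matrix of the functions $\gamma(\cdot-x)$ has entries $(2\pi)^{-1}e^{-|x-x'|^2/2}$. Separation gives

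$$
\sum_{x'\ne x}e^{-|x-x'|^2/2}\le\sum_{j\ge1}(2j+3)^2e^{-8j^2}<\tfrac12,
$$

so $\|a\|_2^2\le4\pi$.

The variable $\zeta(y)$ is exponential with mean $(\gamma*h)(y)\le e^{-|y|^2/(2N^2)}$. Therefore the matrix $(\zeta(p-x))$, indexed by the remaining pixels $p$ and by $x\in S$, has expected squared Hilbert–Schmidt norm at most $2k|\Omega|e^{-R^2}$. Apply Markov's inequality, and take $\nu=\omega_+$ and $\mu=\omega_-$. ∎
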